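# One-Shot Constrained Regret Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner facing adversarial rewards and an unknown stochastic constraint may be asked to satisfy the constraint on average over time, or in every round. We show that guarantees of the first kind can be turned into guarantees of the second. Take any class of rewards and any family of distributions for one constraint. Suppose that some algorithm keeps both regret and long-term violation below $R_T$ against adaptive rewards. Then, against oblivious rewards, some learner has regret $\tilde O(R_{2T}+\sqrt T)$ and violates the constraint by only $\tilde O((R_{2t}+\sqrt t)/t)$ in *every* round $t$, with high probability. The same holds for any number of constraints whenever the reward and constraint vectors can be learned online with regret $R_T$. Neither result assumes uniform convergence, strict feasibility or any geometric structure. In particular, online convex optimization with stochastic constraints admits $\tilde O(\sqrt T)$ regret with every decision $\tilde O(t^{-1/2})$-feasible, independently of the dimension. We also give an explicit algorithm for one constraint, and prove that this per-round rate is unattainable when rewards may react to the constraint samples.

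## 1 Introduction

Sequential decisions in routing, investment and classification often have two aims. The learner wants high reward in an environment that admits no statistical model, and must also meet a requirement, such as a power budget or an error rate, that is known only through samples.

Mahdavi, Yang and Jin [1] modeled this as a game with adversarial rewards and a stochastic constraint. They distinguished *long-term* satisfaction, where the constraint holds on average, from *one-shot* satisfaction, where it holds in each round. Their Lagrangian algorithm LEWA addresses the long-term version. They asked for smaller violation, for exact satisfaction, and for an extension to several criteria.

The distinction matters. Consider a classifier that adapts to hostile traffic and must keep its error on legitimate users below one percent. A long-term guarantee allows it to fail those users badly in some rounds and compensate in others. A one-shot guarantee covers every classifier that is deployed.

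The usual route to one-shot guarantees is to estimate the constraint for all decisions at once. Many learnable problems admit no such estimate, including high-dimensional convex optimization [2, 3]. Lagrangian methods still work there, but they allow violations to cancel. It is therefore natural to suspect that one-shot satisfaction is inherently harder. We show that against oblivious rewards it is not. Specifically, we

1. convert any long-term algorithm for one constraint into a learner that is nearly feasible in every round;
2. obtain the same conclusion for many constraints from online learnability alone;
3. give an explicit algorithm for one constraint, and exact feasibility when a strictly feasible decision is known;
4. prove a lower bound for adaptive rewards, and show that violations can still be bounded without cancellation against them.

**Notations.** $\Delta_K$ is the probability simplex, $[m]=\{1,\dots,m\}$ and $[x]_+=\max(x,0)$. The symbol $O$ hides absolute constants, and $\tilde O$ also hides powers of logarithms of the time, $m$ and $1/\delta$.

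## 2 Statement of the Problem

A problem consists of:

- $K$ actions and a closed comparator set $\mathcal U\subseteq\Delta_K$;
- a finite reward class $\mathcal R\subset[0,1]^K$ containing $0$;
- a finite set $\Xi$ of samples $\xi=(c^1,\dots,c^m)$, with each $c^i\in[0,1]^K$;
- a family $\mathcal P$ of distributions on $\Xi$, and thresholds $b_1,\dots,b_m\in[0,1]$.

No bound below depends on $K$, $|\mathcal R|$ or $|\Xi|$.

Nature fixes an unknown $P\in\mathcal P$. In round $t$ the learner chooses $p_t\in\Delta_K$. It then sees a reward vector $r_t\in\mathcal R$ and a fresh sample $\xi_t=(c_t^1,\dots,c_t^m)\sim P$. Write $\bar c^i=\mathbb E c_t^i$ and

$$\operatorname{viol}(p)=\max_i\,[b_i-p^\top\bar c^i]_+ .$$

A comparator $u\in\mathcal U$ is *feasible* if $\operatorname{viol}(u)=0$. We assume that one exists for each $P\in\mathcal P$, and define

$$\mathrm{Regret}_T=\max_{u\text{ feasible}}\sum_{t\le T}(u-p_t)^\top r_t .$$

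Rewards are *oblivious* if the sequence is fixed in advance, possibly with knowledge of $P$. They are *adaptive* if $r_t$ may depend on earlier samples, earlier decisions and private coins. When $m=1$ we drop the index $i$.

For $m=1$, an **$(N,R,\beta)$ long-term algorithm** is one with the following property. For every $P\in\mathcal P$, every fixed feasible $u$ and all adaptive rewards, with probability at least $1-\beta$,

$$\sum_{t\le T}(u-p_t)^\top r_t\le R\quad\text{and}\quad\sum_{t\le T}(b-p_t^\top\bar c)\le R\qquad\text{for all }0\le T\le N.$$

Let $\mathcal V$ be the convex hull of $\mathcal R$ and all vectors occurring in $\Xi$. We write $V_N$ for a nondecreasing **unconstrained regret bound**: some deterministic learner ensures $\sum_s(u-q_s)^\top v_s\le V_N$ for all $u\in\mathcal U$ and all sequences of at most $N$ vectors in $\mathcal V$. An expected regret bound for the generators of $\mathcal V$ suffices. Indeed, one can replace each $v_s$ by an independent random generator with mean $v_s$ and play the expected decision.

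## 3 Related Works

Mannor, Tsitsiklis and Yu [4] showed that the best constrained reward is generally unattainable when rewards and constraints are both adversarial. For a stochastic constraint, [1] obtained $O(\sqrt T)$ regret and $O(T^{3/4})$ long-term violation. Yu, Neely and Wei [5] reached $O(\sqrt T)$ for both in convex problems under Slater's condition. The closest work is that of Yu, Lee and Lee [6]. For losses independent of the samples, they remove that condition and obtain $O(\sqrt T)$ regret with $O(\sqrt T\log T)$ violation. All these violation bounds concern signed sums.

Sinha and Vaze [7] bound the sum of positive violations, but their comparator must satisfy every realized constraint. Aggarwal [8] shows that such bounds can be impossible when constraints are both adversarial and noisy.

Another line of work uses confidence sets. It covers finitely many arms [9], unknown linear constraints [10, 11] and classes of bounded eluder dimension [12]. These methods work with weaker feedback than ours, and their bounds grow with the number of arms or the relevant dimension. We know of no published per-round guarantee that follows from a long-term guarantee, or from online learnability, alone.

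We borrow several standard ideas. The primal inequality below abstracts Lemma 1 of [1]. Minimax duality for regret is used as in [13], and our feasibility test is the online-to-batch argument of [14]. The explicit algorithm switches between objective and constraint steps as in [15], and its geometric reweighting is in the spirit of [7]. The appendix uses multilevel estimation [16].

## 4 Full Information One-Shot Regret Minimization

Three direct approaches fall short. Estimating every coordinate of $\bar c^i$ gives violation of order $\sqrt{\ln K/t}$, which is useless for large action sets. Averaging the decisions of a long-term algorithm restores feasibility but loses the regret bound. Testing each decision on fresh data costs about $\varepsilon^{-2}$ samples per round at accuracy $\varepsilon$.

Our approach gives rewards and samples separate time axes. We build a grid of decisions that has small regret along one axis and small long-term violation along the other. The learner averages only along the second axis.

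**Theorem 1.** *Fix $\delta\in(0,1)$ and a nondecreasing sequence $R_N$. Assume one of the following.*

*(a) $m=1$, and an $(N,R_N,\delta/(4N^5))$ long-term algorithm exists for each $N=2,4,8,\dots$*

*(b) $m$ is arbitrary and $R_N=V_N$.*

*Then there is a deterministic learner with the following property. For every $P\in\mathcal P$ and all oblivious rewards, with probability at least $1-\delta$, simultaneously for all $t\ge1$,*

$$\max\{\mathrm{Regret}_t,\ t\cdot\operatorname{viol}(p_t)\}=O\Big(R_{2t}\ln^2(2t)+\ln(2t)\sqrt{t\ln(2mt/\delta)}\Big).$$

This is an existence theorem, with no claim about running time. Its proof uses three standard facts.

**(F1) Azuma–Hoeffding.** If adapted variables $X_1,\dots,X_N$ lie in an interval of length $a$, then with probability at least $1-e^{-\ell}$ all partial sums of $X_s-\mathbb E[X_s\mid\text{past}]$ are at most $a\sqrt{N\ell/2}$.

**(F2) Minimax.** Consider a family of affine functions on a nonempty compact convex subset of a Euclidean space. If each finite convex combination is at most $x$ somewhere, then all the functions are at most $x$ at a common point. This is the minimax theorem combined with the finite intersection property.

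**(F3) Energy inequality** [17]. Let $X_j\ge0$ be adapted to $(\mathcal G_j)$, with $\mathbb E[\sum_{j'\ge j}X_{j'}\mid\mathcal G_j]\le Z$ for all $j$. Then $\Pr(\sum_jX_j>2Z\ln(2/x))\le x$. To see this, bound $(\sum X_j)^k$ by $k!\sum_{j_1\le\dots\le j_k}X_{j_1}\cdots X_{j_k}$ and sum out the last index repeatedly. This gives $\mathbb E(\sum X_j)^k\le k!Z^k$, hence $\mathbb E\exp(\sum X_j/2Z)\le2$.

Both hypotheses of the theorem enter through one auxiliary game. In step $s$, an adaptive adversary chooses $r_s\in\mathcal R$ and multipliers $\lambda_s\in\mathbb R_+^m$ with $\|\lambda_s\|_1\le1$, and announces $\lambda_s$. The learner, who may randomize, chooses $q_s$ and then sees $r_s$ and a fresh sample. We say that the **primal inequality holds with $(N,W,\beta)$** if some strategy ensures

$$\sum_{s\le N}\Big[(u-q_s)^\top r_s+\sum_i\lambda_s^i(b_i-q_s^\top\bar c^i)\Big]\le W\tag{1}$$

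with probability at least $1-\beta$, for every $P\in\mathcal P$, fixed feasible $u$ and adversary. The adversary can stop early by playing zeros.

**Lemma 1 [Primal Inequality].**

*(a) Let $m=1$ and $N=2^D$. Given an $(N,R,\beta)$ long-term algorithm, the primal inequality holds with $\big(N,\ (D+3)R+1+\sqrt{2N\ln(1/\beta)},\ (D+2)\beta\big)$.*

*(b) For every $m$, $N$ and $\beta$, it holds with $\big(N,\ 2V_N+\sqrt{2N\ln(1/\beta)},\ \beta\big)$.*

*Proof.* (a) Round each $\lambda_s$ up to a positive multiple of $1/N$. This changes the left side of (1) by at most $1$. Write the rounded value in binary, as $\lambda_s=\sum_{d\in I_s}2^{-d}$ with $I_s\subseteq\{0,\dots,D\}$.

Keep one copy of the algorithm for each digit $d$, and run it only in steps with $d\in I_s$. Let $q_s^d$ be its decision, and play

$$q_s=\sum_{d\in I_s}\omega_s^dq_s^d,\qquad\omega_s^d=2^{-d}/\lambda_s .$$

Give the new sample to all active copies. Give $r_s$ to one copy $d_s$ drawn from $\omega_s$, and give reward $0$ to the other active copies. Term $s$ of (1) equals

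$$\sum_{d\in I_s}\omega_s^d(u-q_s^d)^\top r_s+\sum_{d\in I_s}2^{-d}\big(b-(q_s^d)^\top\bar c\big).$$

Activity is decided before the sample is drawn, so each copy faces i.i.d. samples and adaptive rewards. Except with probability $(D+1)\beta$, all copies meet their guarantees. The second sums then total at most $2R$. The first sum is the conditional mean of $(u-q_s^{d_s})^\top r_s$, and these realized values total at most $(D+1)R$. Applying (F1) finishes this case.

(b) Feed $v_s=\frac12(r_s+\sum_i\lambda_s^ic_s^i)\in\mathcal V$ to the unconstrained learner. Then

$$\sum_s\Big[(u-q_s)^\top r_s+\sum_i\lambda_s^i(u-q_s)^\top c_s^i\Big]\le2V_N .$$

Replace $c_s^i$ by $\bar c^i$ using (F1), and use $u^\top\bar c^i\ge b_i$. ∎

**Lemma 2 [Fallback Decision].** *Suppose the primal inequality holds with $(N,W,\beta)$, where $\beta\le1/m$. Let $n\le N$ and $\ell=\ln(1/\beta)$. From $n$ samples and private coins one can produce $p^\circ$ such that $n\operatorname{viol}(p^\circ)\le W+3\sqrt{n\ell}$ with probability at least $1-(m+2)\beta$.*

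*Proof.* Play the auxiliary game for $n$ steps with zero rewards. Choose $\lambda_s$ by exponential weights over $[m]$, with gains $b_i-q_s^\top c_s^i\in[-1,1]$. Its regret is at most $\sqrt{2n\ln m}$ [18, Theorem 2.2]. Apply (F1) to each of the $m$ gain sequences and to their $\lambda_s$-weighted mixture. Together with (1), this gives, for all $i$,

$$\sum_{s\le n}(b_i-q_s^\top\bar c^i)\le W+\sqrt{2n\ln m}+\sqrt{2n\ell}.$$

Take $p^\circ=\frac1n\sum_sq_s$. ∎

We now treat the block of rounds $n+1,\dots,2n$, where $n$ is a power of two. Set

$$\beta=\frac{\delta}{40mn^4},\qquad\ell=\ln\frac1\beta,\qquad\kappa=4n\beta .$$

Under either hypothesis of Theorem 1, Lemma 1 gives the primal inequality with $(2n,W,\beta)$, where $W=O(R_{2n}\ln(2n)+\sqrt{n\ell})$. Put

$$Z=Z_n=W+3\sqrt{n\ell}.$$

Relabel the rewards and decisions of the block as $r_1,\dots,r_n$ and $p_1,\dots,p_n$. The samples $S=(\xi_1,\dots,\xi_{2n})$ keep their indices. Thus $p_{t+1}$ may depend on $r_1,\dots,r_t$ and $\xi_1,\dots,\xi_{n+t}$.

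An *instance* is a tuple $\theta=(P,u,r_1,\dots,r_n)$ with $P\in\mathcal P$ and $u$ feasible. Let $\mathbb P$ be a law obtained by drawing $\theta$ from a finite list, with repetitions allowed, and then drawing $S\sim P^{2n}$. A *tilt* of $\mathbb P$ is a law $\mathbb Q$ whose density is proportional to a function with values in $[\kappa,1]$. For $0\le t,j\le n$ define

$$\mathcal G_{t,j}=\sigma(r_1,\dots,r_t,\ \xi_1,\dots,\xi_{t+j}),\qquad\mathbb E_{t,j}=\mathbb E_{\mathbb Q}[\,\cdot\mid\mathcal G_{t,j}].$$

**Lemma 3 [Grid Inequality].** *For every tilt $\mathbb Q$ there are $\mathcal G_{t,j}$-measurable decisions $q_{t,j}$ and potentials $U_{t,j}\in[0,Z]$, with $U_{t,j}=0$ if $t=n$ or $j=n$, such that for all $t,j<n$ and $i\in[m]$,*

$$\mathbb E_{t,j}\,(u-q_{t,j})^\top r_{t+1}\le U_{t,j}-\mathbb E_{t,j}U_{t+1,j},\tag{2}$$

$$\big[\mathbb E_{t,j}(b_i-q_{t,j}^\top c^i_{t+j+1})\big]_+\le U_{t,j}-\mathbb E_{t,j}U_{t,j+1}.\tag{3}$$

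*Proof.* Consider a walk on the grid that stops when $t=n$ or $j=n$. At $(t,j)$ there are $m+2$ moves, each of which charges the current decision $q$.

- The reward move goes to $(t+1,j)$ and charges $(u-q)^\top r_{t+1}$.
- Move $i\in[m]$ goes to $(t,j+1)$ and charges $b_i-q^\top c^i_{t+j+1}$.
- The pass goes to $(t,j+1)$ and charges $0$.

Every move reveals exactly one new sample. On each atom of $\mathcal G_{t,j}$, define by backward induction

$$U_{t,j}=\min_{q\in\Delta_K}\ \max_{\text{moves}}\ \mathbb E_{t,j}[\text{charge}+U_{\text{next}}],$$

and let $q_{t,j}$ be a minimizer. This gives (2) and (3), and the pass gives $U_{t,j}\ge0$.

It remains to prove $U_{t,j}\le Z$. By the minimax theorem, each atom has a distribution $y$ over moves under which the expected value of $\text{charge}+U_{\text{next}}$ is at least $U_{t,j}$ for *every* $q$.

Start at an atom $A$ and draw the moves from these distributions. Let a fresh copy of the primal strategy choose the decisions. In step $s$, announce $\lambda_s^i=y(i)$ to it. After it chooses $q_s$, show it the new sample, together with the next reward vector if the reward move was drawn and $0$ otherwise.

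The moves and decisions use only revealed data and independent coins. Hence, under $\mathbb Q$, the law of $(\theta,S)$ given the past of the walk is $\mathbb Q$ conditioned on the current atom. By the choice of $y$, the expected total charge under $\mathbb Q(\cdot\mid A)$ is at least the value of $U$ on $A$.

Now run the same walk under $\mathbb P(\cdot\mid A)$. Given $\theta$, the unrevealed samples are i.i.d. from $P$, so the walk is a legal adversary in the auxiliary game. It takes at most $2n$ steps. In step $s$ the charge from constraint moves lies in $[-1,1]$ and has conditional mean $\sum_i\lambda_s^i(b_i-q_s^\top\bar c^i)$. By (1) and (F1), the total charge exceeds $W+2\sqrt{n\ell}$ with probability at most $2\beta$.

The density of $\mathbb Q(\cdot\mid A)$ with respect to $\mathbb P(\cdot\mid A)$ is at most $1/\kappa$, and the total charge never exceeds $2n$. Therefore

$$U\le W+2\sqrt{n\ell}+2n\cdot\frac{2\beta}{\kappa}=W+2\sqrt{n\ell}+1\le Z.\qquad∎$$

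*Proof of Theorem 1.* Let $\varepsilon=3Z\ln(2n)/n$ and $\mathrm{Reg}=\sum_{t\le n}(u-p_t)^\top r_t$. We may assume $Z<n$, since otherwise the bounds for this block are trivial.

The deterministic strategies for the block form a finite product of simplices. Call a strategy *safe* if, on every instance,

$$\mathbb E\big[\max_t\operatorname{viol}(p_t)-\varepsilon\big]_+\le4nm\beta.\tag{4}$$

The safe strategies form a compact convex set.

*Step 1: a safe strategy for each tilt.* Take the decisions of Lemma 3. Extend $q_{t,j}$ arbitrarily to values of $(r_1,\dots,r_t,\xi_1,\dots,\xi_{t+j})$ outside the support of $\mathbb Q$. In round $t+1$ of the block, test whether

$$\sum_{j=0}^{n-1}\big(b_i-q_{t,j}^\top c^i_{t+j+1}\big)\le2Z\ln(2n)+\sqrt{n\ell/2}\qquad\text{for all }i.\tag{5}$$

The test uses samples only up to $\xi_{n+t}$, which are available. If it succeeds, play $\bar q_t=\frac1n\sum_{j<n}q_{t,j}$. Otherwise play the decision $p^\circ$ of Lemma 2, computed from $\xi_1,\dots,\xi_n$.

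Fix any instance, whether or not it is on the list defining $\mathbb P$. Its rewards are fixed, so $q_{t,j}$ is independent of $\xi_{t+j+1}$. By (F1), except with probability $nm\beta$, every $\bar q_t$ that passes the test satisfies

$$n\operatorname{viol}(\bar q_t)\le2Z\ln(2n)+\sqrt{2n\ell}\le n\varepsilon .$$

Except with probability $(m+2)\beta$, we also have $n\operatorname{viol}(p^\circ)\le Z\le n\varepsilon$. As $\operatorname{viol}\le1$, this proves (4). Averaging $p^\circ$ over its coins makes the strategy deterministic and preserves (4), by Jensen's inequality.

*Step 2: its regret under the tilt.* For fixed $j$, summing (2) over $t$ gives $\mathbb E_{\mathbb Q}\sum_t(u-q_{t,j})^\top r_{t+1}\le Z$. The same bound follows for $\bar q_t$ by averaging over $j$.

For fixed $t$, let $X_j\ge0$ be the right side of (3). Then $\mathbb E_{t,j}\sum_{j'\ge j}X_{j'}=U_{t,j}\le Z$. By (F3), $\sum_jX_j\le2Z\ln(2n)$ except with $\mathbb Q$-probability $1/n$. Now apply (3), and (F1) under $\mathbb Q$. The test (5) fails with $\mathbb Q$-probability at most $1/n+m\beta\le2/n$. A failed test costs at most one unit of reward, so

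$$\mathbb E_{\mathbb Q}\,\mathrm{Reg}\le Z+2.\tag{6}$$

*Step 3: one strategy for all instances.* For each instance $\theta$ and set $E\subseteq\Xi^{2n}$, the quantity

$$\mathbb E_\theta\big[\mathbf 1\{S\in E\}(\mathrm{Reg}-Z-2)\big]$$

is an affine function of the strategy. A finite convex combination of these functions has the form $\mathbb E_{\mathbb P}[w_0(\mathrm{Reg}-Z-2)]$, where $w_0\in\{0,1\}$. Put $w=\max(w_0,\kappa)$ and let $\mathbb Q$ be the tilt by $w$. For the strategy of Step 1, the combination equals

$$\mathbb E_{\mathbb P}[w]\;\mathbb E_{\mathbb Q}[\mathrm{Reg}-Z-2]+\mathbb E_{\mathbb P}[(w-w_0)(Z+2-\mathrm{Reg})].$$

The first term is nonpositive by (6), and the second is at most $4n\kappa$. By (F2), a single safe strategy makes all the affine functions at most $4n\kappa$. Taking $E=\{\mathrm{Reg}>Z+3\}$, we find that on every instance

$$\Pr(\mathrm{Reg}>Z+3)\le16n^2\beta .$$

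*Step 4: combining the blocks.* Apply the last bound to each of the $n$ prefixes of the reward sequence, padded with zeros and paired with its best feasible comparator. By (4) and Markov's inequality, $\max_t\operatorname{viol}(p_t)\le\varepsilon+1/n$ except with probability $4n^2m\beta$. The block therefore fails with probability at most $20mn^3\beta=\delta/(2n)$. These probabilities sum to $\delta$ over $n=1,2,4,\dots$

Play arbitrarily in round 1, and return to the original numbering of rounds. If no block fails, then for $n<t\le2n$,

$$\operatorname{viol}(p_t)\le\frac{4Z_n\ln(2n)}n,\qquad\mathrm{Regret}_t\le1+\sum_{n'=1,2,4,\dots,n}(Z_{n'}+3).\tag{7}$$

Substituting the bound on $Z_n$ proves the theorem. ∎

In case (b) we have $Z_n=O(V_{2n}+\sqrt{n\ell})$, so (7) is slightly sharper than the stated bound.

**Corollary 1.** *Let the rewards and the $m$ sampled constraints be concave, 1-Lipschitz, $[0,1]$-valued functions on a Euclidean unit ball of any dimension, with some point feasible in expectation. For every horizon $T$, some learner achieves, against oblivious rewards and with probability at least $1-\delta$,*

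$$\mathrm{Regret}_T=O\big(\sqrt{T\ln(2mT/\delta)}\big),\qquad\operatorname{viol}(p_t)=O\Big(\ln(2t)\sqrt{\tfrac{\ln(2mt/\delta)}t}\Big)\quad\text{for all }t\le T.$$

*Proof.* Use a $1/T$-net of the ball as the action set, with $\mathcal U=\Delta_K$. Round the functions to a finite $1/T$-net of their class in the uniform norm. Lower the thresholds by $2/T$, but not below $0$, so that rounded comparators remain feasible. These changes affect regret by $O(1)$ and violation by $O(1/T)$. Online gradient ascent [19], rounded to the net, gives $V_N=O(\sqrt N)$ for $N\le2T$. Apply (7). By concavity, each mixed decision may be replaced by its barycenter. ∎

**Corollary 2.** *In Theorem 1, suppose the learner knows $p^*$ and $\rho\in(0,1]$ with $(p^*)^\top\bar c^i\ge b_i+\rho$ for all $i$. Then, with probability at least $1-\delta$, it can satisfy all constraints exactly in every round, with regret $\tilde O((R_{2T}+\sqrt T)/\rho)$.*

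*Proof.* Let $\varepsilon_t$ be the violation bound in (7), with $\varepsilon_1=1$. Play $(\rho p_t+\varepsilon_tp^*)/(\rho+\varepsilon_t)$. This is feasible, and it adds at most $\sum_t\varepsilon_t/\rho$ to the regret. ∎

**Remark.** Theorem 1 also covers problems with no convex structure. Let the actions be all labelings of a finite domain, and let $\mathcal U$ consist of mixtures from a class of Littlestone dimension $d$. Then $V_N=\tilde O(\sqrt{dN})$, however many labels there are [20]. One can therefore compete on an adversarial stream while every deployed randomized classifier meets $m$ population accuracy requirements up to $\tilde O(\sqrt{(d+1)/t})$.

### 4.1 An Efficient Algorithm for One Constraint

Call a learner *order-free* if its decision is a function $\pi(v_1+\dots+v_{s-1})$ of the cumulative reward vector. Exponential weights and follow-the-regularized-leader are examples. On our grid, such a learner can reach only polynomially many decisions, whatever path it takes. A single validation set can then test all of them.

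Play arbitrarily in the first eight rounds. For a block with $n\ge8$, keep $\beta$ and $\ell$ as above, let $\pi$ attain the bound $V_{2n}$, and set

$$L=\log_2n+1,\qquad M=\Big\lfloor\frac n{2L}\Big\rfloor,\qquad\alpha=\sqrt{\ell/n},\qquad Y=V_{2n}+\sqrt{2M\ell}.$$

> **Replay** (rounds $n+1,\dots,2n$)
>
> **initialize:** $\hat c=$ the mean of $c_1,\dots,c_{n/2}$; the reserve is $c_{n/2+1},\dots,c_n$; $G=0$, $a=1$, $k=0$
>
> **iterate** over the rounds $t$ of the block:
> 1. **while** $\pi(G)^\top\hat c<b-\alpha-3Y/M$:
>    - add the next unused reserve sample to $G$, and increase $k$ by one;
>    - if $k=M$, start a new phase with $G=0$, $k=0$ and $a\leftarrow a/2$.
> 2. Play $p_t=\pi(G)$, observe $r_t$, and add $ar_t$ to $G$.
>
> If $L$ phases are completed, play arbitrarily for the rest of the block.

**Theorem 2.** *Let $m=1$, and suppose the bounds $V_N$ are attained by order-free learners. Then Replay satisfies the conclusion of Theorem 1(b). It evaluates $\pi$ at most $2n$ times in a block of $n$ rounds.*

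*Proof.* A tested vector $G$ is determined by the phase number, the first round of the phase, the current round and $k$. There are at most $LMn^2\le n^3/2$ possibilities. Each is a function of the fixed rewards and the reserve, so it is independent of $\hat c$. By Hoeffding's inequality, $|\pi(G)^\top(\hat c-\bar c)|\le\alpha$ for all of them, except with probability $n^3\beta$. Every played decision then has violation at most $2\alpha+3Y/M$.

Fix a feasible $u$. Every rejected decision $q$ satisfies $(u-q)^\top\bar c\ge3Y/M$, and the reserve sample that follows it is fresh. Apply (F1) to the at most $M$ such samples in each phase, and combine with the regret bound of $\pi$. Except with probability $L\beta$, at all times in every phase,

$$a\cdot(\text{regret against }u\text{ in this phase})+3Yk/M\le Y.$$

A completed phase thus has regret at most $-2Y/a$. Its regret is at least $-n$ and $Y\ge1$, so $a\ge2/n$. Hence phase $L$ is never completed.

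The current phase has regret at most $Y/a$. If there is a preceding phase, its weight was $2a$, so it contributed at most $-Y/a$. The regret in the block is therefore at most $Y$ at all times.

Take a union bound over the best comparators of the $n$ prefixes. The block fails with probability at most $(n^3+nL)\beta\le\delta/(2n)$. Summing over blocks proves the bounds. Finally, each evaluation of $\pi$ consumes a round or a reserve sample. ∎

This proof never mixes decisions. It therefore applies to the functions of Corollary 1 without any net, with $\pi(G)$ the maximizer of $G(x)-\sqrt n\|x\|_2^2$ over the ball. Each evaluation is one strongly concave maximization.

## 5 Lower Bounds and Adaptive Rewards

The per-round rate $t^{-1/2}$ is optimal, and Theorem 1 fails if the rewards may react to the samples.

**Theorem 3.** *(i) For every $t$ there is a problem with $K=2$ and $m=1$ in which every learner has $\operatorname{viol}(p_t)\ge1/(8\sqrt t)$ with probability at least $1/3$ under some $P\in\mathcal P$.*

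*(ii) Let $T$ be even, and let $k$ be a multiple of $4$ with $400\le k\le2T$. There is a problem with $m=1$ and $V_N=O(\sqrt N)$ for $N\le2T$ such that the following holds. For every learner there are $P\in\mathcal P$ and adaptive rewards for which, with probability at least $0.9$,*

$$\mathrm{Regret}_T\ge k/8\qquad\text{or}\qquad\operatorname{viol}(p_t)>\frac1{32\sqrt k}\ \text{ for some }t>T/2 .$$

In particular, regret $O(\sqrt T)$ against adaptive rewards forces a late violation of order $T^{-1/4}$.

*Proof.* (i) Put $\gamma=1/(8\sqrt t)$ and $b=\frac12+\gamma$. Let $c=(x,1-x)$, where $x$ is Bernoulli with mean $\frac12\pm\gamma$. The two laws of the first $t-1$ samples have relative entropy at most $11t\gamma^2$, so their total variation distance is at most $1/3$. Under one of them, with probability at least $1/3$, $p_t$ gives the infeasible action weight at least $1/2$. Its violation is then at least $\gamma$.

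(ii) Let $J=5\cdot2^{T/2}$ and $\gamma=1/\sqrt k$. The domain consists of pairs $(x,y)\in\mathbb R_+^J\times\mathbb R^{J\times k}$ with $\|x\|_2,\|y\|_2\le1$. A sign array $z\in\{\pm1\}^{J\times k}$ defines $P_z$ as follows. Draw a uniform subset $A\subseteq[J]$ and an independent uniform $a\in[k]$, and output the function

$$c(x,y)=1-\tfrac12\max_{j\in A}\,[\gamma x_j-z_{j,a}y_{j,a}]_+ ,$$

where an empty maximum is $0$. Set $b=1$. The rewards are $0$ and the coordinates $x_j$. The point $u_j$ with $x=e_j$, row $j$ of $y$ equal to $\gamma z_j$, and all other rows zero, is feasible.

As actions, take a finite $1/T$-net containing all possible $u_j$ and all $(e_j,0)$, and let $\mathcal U=\Delta_K$. The functions are concave and 1-Lipschitz, so $V_N=O(\sqrt N)$ as in Corollary 1. Each sample reveals its set $A$ through its values at the points $(e_j,0)$.

Choose $z$ uniformly. The adversary gives zero rewards for $T/2$ rounds. Except with probability $e^{-5}$, some index lies in none of the sets $A$ drawn so far. Let $j$ be the least such index. The adversary rewards $x_j$ for the next $k/4$ rounds, and gives zero afterwards.

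In one of those $k/4$ rounds, let $(x,y)$ be the barycenter of $p_t$. At least $3k/4$ signs in row $j$ have not appeared in any sample, and they are uniform given the learner's information. By Hoeffding's inequality, at least $k/4$ indices $a$ satisfy $z_{j,a}y_{j,a}\le0$, except with probability $e^{-k/32}$. In that case, concavity and $\Pr(j\in A)=1/2$ give

$$\operatorname{viol}(p_t)\ge\tfrac12\cdot\tfrac12\cdot\tfrac14\,\gamma x_j .$$

So violation at most $\gamma/32$ forces $x_j\le1/2$. If this happens in all $k/4$ rounds, the regret against $u_j$ is at least $k/8$. The exceptional probability is at most $e^{-5}+(k/4)e^{-k/32}<0.1$. By averaging, the same bound holds for some fixed $z$. ∎

The comparator in part (ii) is chosen in hindsight. For a fixed comparator, adaptive rewards still allow violations to be controlled without cancellation, again for every learnable class.

**Theorem 4.** *For every problem and horizon $T$ there is a learner such that, for every $P\in\mathcal P$, all adaptive rewards, every fixed feasible $u$ and every $i$,*

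$$\mathbb E\sum_{t\le T}(u-p_t)^\top r_t\le V_T+4,\qquad\mathbb E\sum_{t\le T}[b_i-p_t^\top\bar c^i]_+=\tilde O(V_T+\sqrt T).$$

The proof is in Appendix A.

## 6 Conclusions and Future Works

Against oblivious rewards, the primal inequality behind Lagrangian methods is enough to make every decision nearly feasible. That inequality follows from any long-term algorithm for one constraint, and from online learnability for any number of constraints. The feasible set never has to be estimated as a whole.

Several questions remain open. We do not know whether Theorem 1(a) extends to two constraints, or whether Theorem 1(b) has an efficient black-box implementation with logarithmic dependence on $m$. Our results also leave open general per-round guarantees under bandit feedback, and against adversaries who see the decisions but not the samples.

## A Proof of Theorem 4

Against a deterministic learner, an adaptive adversary with its coins fixed is a function of the past samples. An instance $\theta$ now consists of $P$, a feasible $u$ and such a function.

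The strategies that meet a given expected violation bound on all instances form a compact convex set. By (F2), it suffices to fix a finitely supported prior on instances and construct a strategy with two properties. Its expected regret under the prior must be at most $V_T+4$. On *all* instances it must meet a violation bound $\tilde O(V_T+\sqrt T)$ that does not depend on the prior.

Let $\mathcal H_t$ be generated by the first $t$ rewards and samples, and write $\mathbb E_t$ for conditional expectation under the prior. Let $Pf$ denote the mean of $f$ under $P$. Set $L=\lceil\log_2T\rceil+2$ and $\ell=\ln(2mT^4)$. Indices $t$ and $j$ range over $0,\dots,T-1$.

**The decisions.** Let $\xi^\circ$ be one extra sample from $P$, independent of everything else given $\theta$. Define

$$h_t^i(\xi)=\mathbb E[u^\top c^i(\xi^\circ)\mid\mathcal H_t,\ \xi^\circ=\xi]\in[0,1],\qquad e_t(q,\xi)=\max_i\,[h_t^i(\xi)-q^\top c^i(\xi)]_+ .$$

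Let $q_t$ minimize

$$\max\big\{\mathbb E_t(u-q)^\top r_{t+1},\ \mathbb E_te_t(q,\xi_{t+1})\big\},$$

and let $\gamma_t\ge0$ be the minimum. Extend $h_t^i$ and $q_t$ arbitrarily, within their ranges, off the support of the prior. Write $e_t(\xi)=e_t(q_t,\xi)$.

Given $\theta$ and $\mathcal H_t$, the samples $\xi_{t+1}$ and $\xi^\circ$ have the same law. Hence $\mathbb E_te_t(q,\xi_{t+1})$ is the maximum of $\mathbb E_t(u-q)^\top v(\xi_{t+1})$ over rules $v(\xi)\in\{0,c^1(\xi),\dots,c^m(\xi)\}$. By the minimax theorem, some $\mathcal H_{t+1}$-measurable $v_{t+1}\in\mathcal V$ satisfies $\mathbb E_t(u-q)^\top v_{t+1}\ge\gamma_t$ for all $q$. Running the unconstrained learner on $v_{t+1},\dots,v_T$ gives

$$\mathbb E_t\sum_{s\ge t}\gamma_s\le V_T.\tag{8}$$

**Estimating $Ph_t^i$.** Fix $i$ and omit it. For $j\ge1$, let $j^-$ be $j$ with its lowest nonzero binary digit removed. Set $D_0=h_0$ and $D_j=h_j-h_{j^-}$. Then $h_t=\sum_{j\in C(t)}D_j$, where the chain $C(t)=\{t,t^-,\dots,0\}$ has at most $L$ elements.

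Estimate $PD_j$ by the average of $D_j$ over $\xi_{j+1},\dots,\xi_t$, or by $0$ if $t=j$. Call the error $\eta_{j,t}$, and put $N_{j,t}=\max(1,t-j)$. On every instance,

$$\mathbb E[\eta_{j,t}^2\mid\theta,\mathcal H_j]\le\frac{PD_j^2}{N_{j,t}},\qquad\sum_{t\ge j}\frac1{N_{j,t}}\le L.\tag{9}$$

Let $\hat h_t$ be the sum of these estimates over $C(t)$, clipped to $[0,1]$. Then

$$(\hat h_t-Ph_t)^2\le L\sum_{j\in C(t)}\eta_{j,t}^2.\tag{10}$$

Under the prior, $h_j(\xi^\circ)$ is a $[0,1]$-valued martingale for the filtration generated by $\mathcal H_j$ and $\xi^\circ$. The intervals $(j^-,j]$ of a given length are disjoint, and at most one of them has $j^-<t\le j$. Orthogonality of martingale increments therefore gives

$$\mathbb E_t\sum_{j\ge t}PD_j^2=\mathbb E_t\sum_{j\ge t}D_j(\xi^\circ)^2\le2L.\tag{11}$$

**The strategy.** Play $q_t$ in round $t+1$ as long as the following hold for every constraint:

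$$\sum_{s<t}e_s(\xi_{s+1})\le a_1,\qquad\sum_{s<t}D_s(\xi_{s+1})^2\le a_2,\qquad\sum_{s<t}[b-\hat h_s]_+^2\le a_3 .$$

Here $a_1=2(V_T+1)\ln(2T)$, $a_2=2(2L+1)\ln(2mT)$ and $a_3=1+8\ell L^3\ln(2mT)$. After a test fails, play the fallback of Lemmas 1(b) and 2 with $\beta=1/(3mT)$, computed from all samples so far.

**Violation on an arbitrary instance.** The fallback contributes $\tilde O(V_T+\sqrt T)$ in expectation. Let $\tau$ be the number of rounds before the switch. The event $\{t<\tau\}$ is $\mathcal H_t$-measurable, and each tested sum over $t<\tau$ exceeds its threshold by at most $1$. We have

$$[b-q_t^\top\bar c]_+\le Pe_t+|\hat h_t-Ph_t|+[b-\hat h_t]_+ .$$

Sum this over $t<\tau$. The first terms have expected total at most $a_1+1$. By (9) and (10),

$$\mathbb E\sum_{t<\tau}(\hat h_t-Ph_t)^2\le L^2\,\mathbb E\sum_{j<\tau}D_j(\xi_{j+1})^2\le L^2(a_2+1).$$

By Cauchy–Schwarz, the expected violation before the switch is at most

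$$a_1+1+L\sqrt{T(a_2+1)}+\sqrt{T(a_3+1)}=\tilde O(V_T+\sqrt T).$$

**Regret under the prior.** By (8), the decisions $q_t$ have expected regret at most $V_T$. It remains to show that the switch has probability at most $4/T$.

Apply (F3) with the filtration $(\mathcal H_{t+1})$. By (8), we may take $Z=V_T+1$ for the first test, which thus fails with probability at most $1/T$. By (11), we may take $Z=2L+1$ for the second, which fails with probability at most $1/(mT)$ for each constraint.

For the third test, let $B$ be the event that $\eta_{j,t}^2>2\ell/N_{j,t}$ for some $j\le t$. Hoeffding's inequality gives $\Pr(B)\le2T^2e^{-\ell}$. Since $\mathbb E_tPh_t=\mathbb E_tu^\top\bar c\ge b$, Jensen's inequality and (10) yield

$$[b-\hat h_t]_+^2\le\mathbb E_t(\hat h_t-Ph_t)^2\le X_t+\mathbb E_t\mathbf 1_B,\qquad X_t=L\sum_{j\in C(t)}\mathbb E_t\min\Big\{\eta_{j,t}^2,\frac{2\ell}{N_{j,t}}\Big\}.$$

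By Markov's inequality, $\sum_t\mathbb E_t\mathbf 1_B\le1$ except with probability $1/(mT)$.

Now consider $\mathbb E_t\sum_{s\ge t}X_s$. An index $j<t$ occurs in it only if $j\in C(t)$, and these indices contribute at most $2\ell L^3$ in total. By (9) and (11), the indices $j\ge t$ contribute at most $2L^3$. Applying (F3) with $Z=4\ell L^3$ gives $\sum_tX_t\le a_3-1$ except with probability $1/(mT)$.

A union bound over the tests and the $m$ constraints gives the required probability $4/T$. ∎
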